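# Tight Bounds for Kuhn–Tucker Probe Scheduling with Fixed and Changing Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitoring system finds silent failures by sending probes, each of which tests a subset of the network elements. The Kuhn–Tucker (KT) scheduler of Cohen, Hassidim, Kaplan, Mansour, Raz and Tzur is a greedy rule for keeping the weighted average detection time small. It was conjectured to be a 2-approximation, and was proposed, without analysis, for priorities that change over time. We give tight bounds in both settings, for reliable tests of equal duration.

For *fixed priorities*, the approximation ratio of KT is exactly 3. The conjecture fails even with uniform priorities and the prescribed initialization.

For *arbitrarily changing priorities*, we let KT rank tests by accumulated waiting cost and send $s$ probes per time unit. We compare it with the best schedule that knows the future and sends one probe per time unit. With $m$ tests and $s>\ln m+3$, the ratio is at most $s/(s-\ln m-3)$. At rate $s=c\ln m$, for fixed $0<c<1$, the worst-case ratio is $m^{1-c+o(1)}$. Unless P = NP, no deterministic polynomial-time scheduler at this rate has a smaller exponent, even if it is given all priorities in advance.

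## 1. Introduction

A network element that fails silently stays broken until a probe passes through it. Probes consume resources and their paths overlap, so a monitoring system must choose their order with care. Cohen et al. [1] modeled this task as continuous scheduling of subset tests. They showed that a memoryless schedule, computed by a convex program, has weighted average detection time within a factor of 2 of the optimum.

They also proposed a deterministic rule that needs no precomputation. The KT scheduler keeps the *age* of each element, which is the time since it was last probed. It picks the test with the largest priority-weighted sum of squared ages. KT performed well in their experiments. They conjectured that it too is a 2-approximation, and recommended it when priorities follow the current traffic. We examine both the conjecture and the recommendation.

An example shows what overlapping tests can do to the rule. Arrange elements of equal priority in a grid with $k\ge2$ rows and $L=3k-2$ columns. Every row and every column is a test. If the columns have ages $1,\dots,L$, the oldest column has value $kL^2$. Each row has the smaller value $1^2+\dots+L^2$. So KT cycles through the columns forever, although cycling through the rows is almost three times faster for large $k$.

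This does not yet refute the conjecture, since KT starts with all ages equal and then chooses the rows. We construct an instance on which KT begins with a nearly optimal cycle and is led away from it. Elements of negligible priority act as timers. Each group of timers moves KT to a cycle that is one probe longer. Successive cycles are correlated enough to make each move possible, while the correlation decays fast enough to prevent a return. With a matching upper bound, this shows that **the ratio of KT is exactly 3** (Theorem 3.1). If arbitrary initial ages are allowed, no other positive increasing function of age does better than the square (Proposition 3.4).

We then let priorities change arbitrarily. Even for singleton tests, no deterministic online scheduler stays within a constant factor of the offline optimum at the same probing rate [8]. We therefore ask how much additional probing is needed, in the spirit of resource augmentation [7]. A scheduler faces two obstacles here: it does not know the future, and it must repeatedly solve covering problems.

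A single logarithmic factor pays for both. At rate $(1+\varepsilon)(\ln m+3)$, KT is within a factor of $1+1/\varepsilon$ of the offline optimum at rate 1. This bound does not depend on the time horizon or on the range of the priorities (Theorem 4.1). At rate $c\ln m$ with $0<c<1$, the ratio of KT is $m^{1-c+o(1)}$, and improving the exponent is NP-hard even offline (Theorem 5.1). Thus, unless P = NP, **KT attains the best exponent in the tradeoff between probing rate and detection time among deterministic polynomial-time schedulers, including those that know the future**.

Section 2 gives the model and Section 3 treats fixed priorities. Sections 4 and 5 give the upper and lower bounds for changing priorities. Section 6 discusses related work. Two proofs are deferred to the appendix.

## 2. Model

An instance has $n$ elements and $m$ tests. Each test is a subset of the elements, and each element belongs to some test. A probe runs one test and detects every failure in it. Let $\kappa\le\min\{m,n\}$ be the least number of tests that cover all elements. We write $[L]=\{1,\dots,L\}$.

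### 2.1 Fixed priorities

Element $e$ has priority $p_e>0$. Scaling the priorities does not affect any ratio, and unless stated otherwise $\sum_ep_e=1$. A schedule $\sigma$ makes one probe at each step $t=1,2,\dots$. The detection time $T(e,t)$ is the number of probes from step $t$ up to and including the first that contains $e$. For a stochastic schedule we take its expectation. The objective, called $\mathsf E_e\mathsf E_t$ in [1], is

$$\mathrm{SUM}[\sigma]=\limsup_{h\to\infty}\frac1h\sum_{t=1}^h\sum_ep_eT(e,t).$$

Let $\mathrm{opt}$ be its infimum over the valid stochastic schedules of [1]. These include all cyclic schedules that cover every element.

A *memoryless* schedule draws tests independently from a distribution $q$. Its objective is $\sum_ep_e/Q_e$, where $Q_e=\sum_{S\ni e}q_S$. The best such value, $\mathrm{opt}_M$, satisfies [1, Section 3.2]

$$\mathrm{opt}_M\le2\,\mathrm{opt}.\tag{1}$$

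KT maintains ages $x_e$, initially all 1. At each step it probes a test $S$ of maximum *value* $\sum_{e\in S}p_ex_e^2$. It then sets the ages in $S$ to 1 and increments the others. Our results hold for every way of breaking ties.

### 2.2 Changing priorities

Now a failure of $e$ in period $t\in\{1,2,\dots\}$ has priority $p_e(t)\ge0$. For example, this can be the probability of the failure times its cost per unit of downtime. Finitely many priorities are nonzero. Each nonzero one defines a *demand* $r=(e,t)$ with element $e_r=e$, weight $p_r=p_e(t)$ and date $a_r=t-\frac12$.

A schedule of *rate* $s$ probes at times $1/s,2/s,\dots$. A demand is *served* by the first probe after its date that contains its element. It is *pending* from just after its date up to and including that probe. If its delay is $D_r$, the schedule has cost $\sum_rp_rD_r$. At rate 1 we have $D_r=T(e,t)-\frac12$. Let $\mathrm{OPT}$ be the minimum cost at rate 1.

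The *wait* of a test $S$ at time $u$ is

$$\sum_{r\text{ pending},\ e_r\in S}p_r\,(u-a_r).$$

The scheduler $\mathrm{KT}_s$ has rate $s$ and always probes a test of maximum wait. We write $\mathrm{KT}_s$ also for its cost. It uses only past priorities and needs two counters per element.

With rate 1 and constant priorities, an element of age $x$ contributes $p_e\sum_{i=1}^x(i-\frac12)=p_ex^2/2$. So this rule is then exactly the KT scheduler. For singleton tests it is the Longest Wait First rule of broadcast scheduling.

## 3. Fixed priorities

**Theorem 3.1.** *On every instance, and from any initial ages,*

$$\mathrm{SUM}[\mathrm{KT}]\le\tfrac32\,\mathrm{opt}_M\le3\,\mathrm{opt}.$$

*For every $\delta>0$ there is an instance with uniform priorities on which KT, started with all ages 1, has $\mathrm{SUM}[\mathrm{KT}]\ge(3-\delta)\,\mathrm{opt}$.*

### 3.1 The upper bound

We first check that the ages stay bounded. Let $Y=(\sum_ep_ex_e^2)^{1/2}$. The chosen test has value at least $Y^2/m$. By the triangle inequality, the next value of $Y$ is at most $\sqrt{1-1/m}\,Y+1$. So $Y$ is bounded.

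Let $q$ be an optimal memoryless schedule. For $L\ge1$ and $Q>0$, the inequality of arithmetic and geometric means gives

$$\frac{Q(L+1)(2L+1)}6+\frac3Q\ \ge\ \sqrt{(2L+2)(2L+1)}\ \ge\ 2L+1 .$$

Multiplying by $L$ and rearranging,

$$2\sum_{x=1}^Lx\ \le\ \frac{3L}Q+Q\sum_{x=1}^Lx^2-L^2.\tag{2}$$

Consider the $L$ steps that follow a probe of $e$, up to and including its next probe. The age of $e$ takes the values $1,\dots,L$, and $T(e,t)$ takes the values $L,\dots,1$. Apply (2) with $Q=Q_e$, multiply by $p_e$, and sum over all elements and all such intervals within $[1,h]$. Writing $S_t$ for the test probed at step $t$, we get

$$2\sum_{t\le h}\sum_ep_eT(e,t)\le3h\,\mathrm{opt}_M+\sum_{t\le h}\Big(\sum_ep_eQ_ex_e(t)^2-\sum_{e\in S_t}p_ex_e(t)^2\Big)+O(1).$$

The error term comes from the incomplete intervals at the two ends and is bounded independently of $h$. Each bracket is the $q$-average of the test values minus their maximum, so it is at most 0. Dividing by $2h$ and using (1) proves the upper bound. ∎

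### 3.2 The lower bound

We choose three parameters in order: a rational $\eta\in(0,1/100)$, a large integer $k$, and a small rational $\varepsilon>0$. Put

$$\rho=1-\eta,\qquad K=\lfloor3(1-12\eta)k\rfloor,\qquad\gamma_L=\frac1{L+1}-\frac\rho L,\qquad\Psi(L)=\sum_{x=1}^Lx^2.$$

For $L\ge k$ we have $\gamma_L>0$ and $\eta=L\gamma_L+1/(L+1)$. Priorities in this subsection are not normalized.

**Core elements.** Consider a Markov chain $\omega=(\omega_k,\dots,\omega_K)$ with $\omega_L\in[L]$. The first coordinate is uniform, and

$$\Pr[\omega_{L+1}=j\mid\omega_L=i]=\begin{cases}\rho\,\mathbf 1[i=j]+\gamma_L&j\le L,\\[2pt]1/(L+1)&j=L+1.\end{cases}$$

A transition maps the uniform distribution on $[L]$ to the uniform distribution on $[L+1]$. It multiplies a signed measure of total mass zero by $\rho$. Hence each $\omega_L$ is uniform, and for $L<M$,

$$\Pr[\omega_M=j\mid\omega_L=i]=\frac1M+\rho^{M-L}\Big(\mathbf 1[i=j]-\frac{\mathbf 1[j\le L]}L\Big).\tag{3}$$

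Each trajectory $\omega$ is a *core* element, whose priority is its probability.

**Tests.** For $k\le L\le K$ and $j\in[L]$ there is a test $(L,j)$ of *level* $L$. It contains the core elements with $\omega_L=j$. Thus the tests of level $L$ partition the core into $L$ parts of equal priority.

**Timers.** For $k\le L<K$ and $j\in[L+1]$ there is one further element, a *timer of level $L+1$*. It belongs to the tests $(M,j)$ for all $M\ge L+1$. Its priority is $\varepsilon^{L+1-k}b_L$ if $j\le L$, and $\varepsilon^{L+1-k}c_L$ if $j=L+1$. Here

$$c_L=L-\frac{\Psi(L)}{L(L+1)}>0,$$

and $b_L$ is given by Lemma 3.2 below.

In an *$L$-state*, each core element $\omega$ has age $\pi(\omega_L)$, for some permutation $\pi$ of $[L]$. Probing the oldest test of level $L$ leads to another $L$-state.

The chain from level $L$ onward, and the priorities of the timers of level $L+1$, are symmetric in the labels $1,\dots,L$. When examining an $L$-state, we therefore rename these labels in all levels $M\ge L$ so that $\omega$ has age $\omega_L$. Call this state $X_0$. For $1\le t\le L$, let $X_t$ be the state of the core after the probes

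$$(L+1,L+1),\ (L+1,L),\ \dots,\ (L+1,L+2-t).$$

Let $v(M,i)$ be the contribution of the core to the value of $(M,i)$. In $X_t$, give a test $(M,i)$ with $M>L$ the following *bonus*: $b_L$ if $i\le\min\{L,L+1-t\}$, and $c_L$ if $t=0$ and $i=L+1$. All other bonuses are 0. The bonus represents the unprobed timer of level $L+1$ in the test. The *score* of a test is $v(M,i)$ plus its bonus.

**Lemma 3.2.** *If $k$ is large enough in terms of $\eta$, there are rational $b_L>0$, independent of $\varepsilon$, such that the following hold.*

1. *For $k\le L<K$, the maximum score in $X_0$ is $L$. It is attained exactly by $(L,L)$ and $(L+1,L+1)$.*
2. *For $k\le L<K$ and $1\le t\le L$, the unique test of maximum score in $X_t$ is $(L+1,L+1-t)$.*
3. *In a $K$-state, the oldest test of level $K$ is the unique maximizer of $v$.*

The proof is in Appendix A.1. The lemma determines the whole run of KT.

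**Lemma 3.3.** *For small enough $\varepsilon$, KT started with all ages 1 eventually cycles through the tests of level $K$ forever.*

*Proof.* Here asymptotic notation refers to $\varepsilon\to0$, with $\eta$ and $k$ fixed. Lemma 3.2 involves finitely many strict inequalities, so they survive perturbations of size $o(1)$. We show by induction on $L$ that KT reaches an $L$-state at a step $O(\varepsilon^{-(L-k)/2})$. At that step it has just probed every test of level $L$ once, and has never probed a higher level.

Consider a step $u\le k$, and suppose that only distinct tests of level $k$ have been probed. An unprobed test of level $k$ has $v=u^2/k$. A probed one has $v\le(u-1)^2/k$. A test of higher level has $v\le u^2/(k+1)$. Timers contribute $O(\varepsilon)$. So the first $k$ probes are the $k$ tests of level $k$, which proves the base case.

Suppose the claim holds for $L<K$. Put $\theta=\varepsilon^{L+1-k}$ and consider steps $u\le2\theta^{-1/2}$. As long as KT cycles through level $L$ or passes through $X_1,\dots,X_L$, the timers contribute as follows.

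- Timers of level at most $L$ have age at most $2K+1$, and contribute $O(\varepsilon)$.
- Timers of level above $L+1$ have priority $O(\varepsilon\theta)$, and contribute $O(\varepsilon)$.
- An unprobed timer of level $L+1$ has age $u$, and contributes $\theta u^2$ times the bonus. Once probed, it contributes $O(\varepsilon)$.

By part 1 of Lemma 3.2, while $\theta u^2\le1+o(1)$, KT in an $L$-state chooses one of two tests. The oldest test of level $L$ has value $L+O(\varepsilon)$. The test $(L+1,L+1)$ has value $L+(\theta u^2-1)c_L+O(\varepsilon)$.

The quantity $\theta u^2$ starts at $O(\varepsilon)$ and grows by $o(1)$ per step. So KT cycles through level $L$ until it probes $(L+1,L+1)$, and this happens at a step with $\theta u^2=1+o(1)$. This estimate persists for the next $L$ steps, during which all values are within $o(1)$ of the scores. By part 2, KT probes the remaining tests of level $L+1$ in order and reaches an $(L+1)$-state. This completes the induction.

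While KT cycles through level $K$, all timers contribute $O(\varepsilon)$. By part 3, it never leaves this cycle. ∎

*Proof of the lower bound in Theorem 3.1.* The core has total priority 1, so Lemma 3.3 gives $\mathrm{SUM}[\mathrm{KT}]\ge(K+1)/2$.

Compare this with the cyclic schedule that makes $N$ rounds through level $k$ and then one round through level $K$. For fixed $\eta$ and $k$, the core contributes at most $(k+1)/2+O(1/N)$ to its objective. The timers contribute $O(\varepsilon N)$. Taking $N$ large and then $\varepsilon$ small gives a lower bound on the ratio arbitrarily close to $(K+1)/(k+1)$. This exceeds $3-\delta$ for small $\eta$ and large $k$.

All priorities are rational. Scale them to integers, and replace each element by that many copies of priority 1. This changes neither the choices of KT nor the ratio. ∎

### 3.3 Other index rules

For a strictly increasing $f:\{1,2,\dots\}\to(0,\infty)$, the *$f$-rule* probes a test maximizing $\sum_{e\in S}p_ef(x_e)$. The upper bound in Theorem 3.1 holds from any initial ages. Among guarantees of that kind, it is the best that an $f$-rule can have.

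**Proposition 3.4.** *For every such $f$, the supremum of $\mathrm{SUM}[f\text{-rule}]/\mathrm{opt}$, over instances with uniform priorities and over initial ages, is at least 3.*

*Proof.* Give all elements priority 1, and let $F(L)=\sum_{x\le L}f(x)$.

Suppose that $\limsup_LLf(L)/F(L)\ge3$. Fix $1<c<3$. Take a large $L$ with $Lf(L)>cF(L)$, and put $k=\lceil L/c\rceil$. Use the $k\times L$ grid of the introduction, with column ages $1,\dots,L$. The oldest column has value $kf(L)$, which exceeds the value $F(L)$ of a row. So the rule cycles through the columns. Its ratio is at least $(L+1)/(k+1)$, which tends to $c$.

Otherwise, there is $1<c<3$ with $Lf(L)\le cF(L)$ for all large $L$. Then $(1-c/L)F(L)\le F(L-1)$. This gives $F(L)=O(L^c)$ and $f(L)=O(L^{c-1})$. Take one test with $B^2$ elements, and $B$ further elements with singleton tests. Alternating between the large test and the singletons in turn has objective $O(B^2)$. The rule probes a singleton only at an age $x$ with $f(x)\ge B^2f(1)$. Its objective is therefore $\Omega(B^{1+2/(c-1)})$, and the ratio is unbounded. ∎

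## 4. Changing priorities

**Theorem 4.1.** *Let $\Lambda=\ln\kappa+3$, so that $\Lambda\le\ln m+3$. For every instance and every sequence of priorities:*

1. *If $s>\Lambda$, then $\mathrm{KT}_s\le\dfrac s{s-\Lambda}\,\mathrm{OPT}$.*
2. *If $s\ge2$, then $\mathrm{KT}_s\le s\,(3+2\kappa e^{2-s})\,\mathrm{OPT}$.*
3. *If $s\ge4\Lambda$, then $\mathrm{KT}_s\le\dfrac{4\Lambda}s\,\mathrm{OPT}$.*
4. *For every $s>0$ and every distribution $q$ with all $Q_e>0$, we have $\mathrm{KT}_s\le\dfrac2s\sum_r\dfrac{p_r}{Q_{e_r}}$.*

Part 4 applies without any increase in rate. Its sum is the total weighted detection time of a memoryless schedule, which may be chosen in hindsight.

As in Section 3.1, we compare the chosen test with an average of tests. Now the average is allowed to depend on time.

**Lemma 4.2.** *For each demand $r$, let $g_r$ be a nonnegative nondecreasing function. Suppose that at each probe time $u$ there are multipliers $\mu_u(S)\ge0$ with $\sum_S\mu_u(S)\le Z$, such that every pending demand satisfies*

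$$(u-a_r)\sum_{S\ni e_r}\mu_u(S)\ \ge\ g_r(u-a_r).$$

*Then the delays $D_r$ of $\mathrm{KT}_s$ satisfy*

$$Z\cdot\mathrm{KT}_s\ \ge\ s\sum_rp_r\int_0^{D_r}g_r(y)\,dy .$$

*Proof.* Let $w_u$ be the wait of the test chosen at time $u$. It is exactly the cost of the demands served at that time, so $\mathrm{KT}_s=\sum_uw_u$. Since $w_u$ is the maximum wait,

$$Zw_u\ \ge\sum_{r\text{ pending at }u}p_r\,g_r(u-a_r).$$

Sum over $u$. Demand $r$ appears with the arguments $D_r,D_r-1/s,\dots$, down to a value in $(0,1/s]$. As $g_r$ is nonnegative and nondecreasing, its values at these arguments sum to at least $s\int_0^{D_r}g_r$. ∎

*Proof of Theorem 4.1.* Let $S^*_1,S^*_2,\dots$ be an optimal schedule of rate 1. It serves $r$ at an integer time $\tau_r$, with delay $D^*_r=\tau_r-a_r\ge\frac12$.

*Part 1.* At time $u$, assign $1/\kappa$ to each test of a minimum cover. For $i=1,\dots,\kappa$, add $1/(i-\frac12)$ to the multiplier of $S^*_{\lfloor u\rfloor+1-i}$, if this index is positive. By convexity, $1/(i-\frac12)\le\int_{i-1}^idx/x$ for $i\ge2$. So the total is at most $1+2+\ln\kappa=\Lambda$.

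Take $g_r(y)=\mathbf 1[y\ge D_r^*]$. Suppose $u-a_r\ge D^*_r$. Then $i=\lfloor u\rfloor+1-\tau_r$ is at least 1, and $u-a_r\ge i-\frac12$. If $i\le\kappa$, the multiplier of $S^*_{\tau_r}$ gives the condition of the lemma. If $i>\kappa$, then $u-a_r>\kappa$ and the cover gives it. Hence

$$\Lambda\cdot\mathrm{KT}_s\ge s\sum_rp_r(D_r-D_r^*)=s(\mathrm{KT}_s-\mathrm{OPT}).$$

*Part 2.* Let $R=\lceil\kappa e^{2-s}\rceil$, so that $1\le R\le\kappa$. Keep the cover and only the terms with $i>R$. The total is now at most $1+\ln(\kappa/R)\le s-1$. If $u-a_r\ge D^*_r+R$, the index $i$ above exceeds $R$. We may therefore take $g_r(y)=\mathbf 1[y\ge D^*_r+R]$, and get

$$(s-1)\,\mathrm{KT}_s\ge s\Big(\mathrm{KT}_s-\mathrm{OPT}-R\sum_rp_r\Big).$$

Since $\sum_rp_r\le2\,\mathrm{OPT}$, this gives $\mathrm{KT}_s\le s(1+2R)\,\mathrm{OPT}$, which implies the claim.

*Part 3.* Start with the multipliers of part 1. For $i=1,\dots,\kappa$, also add $1/(i-\frac12)$ to the multiplier of $S^*_{\lfloor u\rfloor+i}$. The total is at most $2\Lambda$.

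Suppose a pending demand has $\tau_r=\lfloor u\rfloor+i$ with $i\ge1$. Its date is at most $\lfloor u\rfloor+\frac12$, so $D^*_r\ge i-\frac12$. Thus either $S^*_{\tau_r}$ or a test of the cover contains $e_r$ and has multiplier at least $1/D^*_r$. Together with the argument of part 1, this allows $g_r(y)=\min\{1,y/D_r^*\}$.

For $\alpha\in[0,1]$ we have $\int_0^D(\alpha-g_r)\le\alpha^2D_r^*/2$ for every $D$. Therefore

$$2\Lambda\cdot\mathrm{KT}_s\ge s\big(\alpha\,\mathrm{KT}_s-\tfrac12\alpha^2\,\mathrm{OPT}\big).$$

Choosing $\alpha=4\Lambda/s$ gives $\mathrm{KT}_s\le\alpha\,\mathrm{OPT}$.

*Part 4.* Take $\mu_u=q$ and $g_r(y)=Q_{e_r}y$. The lemma and the Cauchy–Schwarz inequality give

$$\mathrm{KT}_s\ \ge\ \frac s2\sum_rp_rQ_{e_r}D_r^2\ \ge\ \frac s2\cdot\frac{\mathrm{KT}_s^{\,2}}{\sum_rp_r/Q_{e_r}}.\qquad∎$$

## 5. Lower bounds for changing priorities

At rate $c\ln m$ with $0<c<1$, part 2 of Theorem 4.1 gives the ratio $O(m^{1-c}\log m)$. We show that this exponent cannot be improved.

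A *polynomial-time offline scheduler* is a deterministic algorithm that receives the instance, all priorities, and a time horizon in unary. In polynomial time, it lists the probes of its schedule up to that horizon.

**Theorem 5.1.** *Fix $0<c<1$ and $0<\delta<1-c$.*

1. *For every large $m$, there is an instance with $m$ tests and a sequence of priorities on which $\mathrm{KT}_{c\ln m}\ge m^{1-c-\delta}\,\mathrm{OPT}$.*
2. *Unless P = NP, no polynomial-time offline scheduler of rate at most $c\ln m$ has cost at most $m^{1-c-\delta}\,\mathrm{OPT}$ on all inputs with sufficiently large $m$.*

Both parts release disjoint copies of a covering instance one after another, as in the reduction of Bansal, Krishnaswamy and Nagarajan [11].

Start with a *base system* of $m_0$ tests whose elements have total weight 1, and an integer $k$. Take $G$ disjoint copies, numbered $0,\dots,G-1$. Each element of copy $i$ has one demand, of the element's weight, dated $ik+\frac12$. If $k$ tests cover the base system, serving the copies in order gives

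$$\mathrm{OPT}\le Gk.\tag{4}$$

**Lemma 5.2.** *Let $0<\varepsilon\le\frac12$ and $\lambda=(1+2\varepsilon)s$. Consider a schedule of rate at most $s$. Suppose that in every copy, the first $\lfloor\lambda k\rfloor$ probes after its date leave weight at least $\zeta$ unserved. Then the waiting cost accrued by time $(1+\varepsilon)Gk$ is at least $\frac12\varepsilon^2\zeta G\cdot Gk$.*

*Proof.* By that time there have been at most $(1+\varepsilon)sGk$ probes. So at most $G(1+\varepsilon)/(1+2\varepsilon)$ copies have received more than $\lambda k$ probes. At least $\varepsilon G/2$ copies remain. Each has unserved weight at least $\zeta$, which has waited for time at least $\varepsilon Gk$. ∎

For part 2 we need a hard covering instance with few tests, together with a sharp bound on the uncovered weight. The following form of the set cover reductions of Feige [14] and Moshkovitz [15] is proved in Appendix A.2.

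**Lemma 5.3.** *Fix $0<\varepsilon\le\frac1{10}$ and $C>0$. From a 3SAT formula one can compute polynomially bounded integers $N$, $k\le N$ and $m_0\le N^2$, independent of $\varepsilon$ and $C$, with $N$ at least the size of the formula. Given also $1\le\lambda\le C\ln N$, one can compute a base system with $m_0$ tests. Both computations take polynomial time, and:*

- *If the formula is satisfiable, some $k$ tests cover all elements.*
- *If it is unsatisfiable and $N$ is large enough, every collection of at most $\lambda k$ tests leaves uncovered weight at least $\frac\varepsilon4e^{-(1+\varepsilon)^2\lambda}$.*

*Proof of Theorem 5.1.* Put $\varepsilon=\delta/10$ and $\lambda=(1+2\varepsilon)c\ln m$. Since $(1+\varepsilon)^2(1+2\varepsilon)\le1+5\varepsilon$, we have

$$e^{-(1+\varepsilon)^2\lambda}\ge m^{-c-5\varepsilon}.\tag{5}$$

*Part 1.* Choose a constant $k\ge3$ so that $\theta=1/(k-1)$ satisfies $(1-\theta)^k\ge e^{-(1+\varepsilon)}$. Let $J=\lfloor\lambda k\rfloor$. We use the standard bad example for greedy covering, a grid with $k$ rows and $J+1$ columns. Column $j\le J$ has weight $\theta(1-\theta)^{j-1}$, and the last column has weight $(1-\theta)^J$. The weight of each column is split evenly among its elements. The tests are the rows and the first $J$ columns.

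Take $G=\lfloor m/(k+J)\rfloor=m^{1-o(1)}$ copies, and duplicate a row test as needed to obtain exactly $m$ tests.

All demands of a copy have the same date. So when KT probes a copy after its date, it chooses a test of that copy with the largest unserved weight. After columns $1,\dots,j-1$ are served, column $j\le J$ holds a fraction $\theta$ of the remainder. Later columns hold less, and each row holds $1/k<\theta$. Thus the first $J$ probes are the columns. They leave weight $\zeta=(1-\theta)^J\ge m^{-c-5\varepsilon}$. By Lemma 5.2 and (4), the ratio is at least $m^{1-c-5\varepsilon-o(1)}$.

*Part 2.* Apply Lemma 5.3, and take $G=N^{\lceil2/\varepsilon\rceil}$ and $m=Gm_0$. Then $G\ge m^{1-\varepsilon}$ and $\lambda=O(\log N)$, so the construction takes polynomial time. If some element lies in no test, the formula is unsatisfiable. Otherwise, run the supposed scheduler up to time $(1+\varepsilon)Gk$.

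If the formula is satisfiable, (4) bounds the accrued cost by $m^{1-c-\delta}Gk$. If it is not, Lemma 5.2 and (5) show that the accrued cost is $\Omega(m^{1-c-6\varepsilon})\,Gk$. For large $N$ these ranges are disjoint, and we have decided 3SAT. ∎

## 6. Related work

**Fixed priorities.** The model, inequality (1), the KT scheduler and the conjecture are due to Cohen et al. [1]. For singleton tests, closely related greedy rules were proposed for machine maintenance [2] and data broadcast [3]. Bar-Noy, Bhatia, Naor and Schieber [4] proved a ratio of 2 in that case.

The closest bound for general tests comes from work on the age of information. Talak, Karaman and Modiano [5] proved a factor of 4 for a quadratic age-based policy with general activation sets, in a model that also allows random channels. Section 3.1 uses the same standard comparison with a stationary randomized policy. It gains by accounting exactly for each interval between probes. For one-time testing, Feige, Lovász and Tetali [6] showed that the greedy rule has ratio 4 and that no smaller constant is achievable unless P = NP.

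**Changing priorities.** With singleton tests, Section 2.2 describes pull-based broadcast scheduling. Edmonds and Pruhs [9] proved that Longest Wait First is constant-competitive at speed 6. Chekuri, Im and Moseley [10] lowered this to $3.4+\varepsilon$ and announced $2.777+\varepsilon$. The idea of charging part of the algorithm's cost to a fraction of that same cost is from [9]. These analyses use the fact that demands served together by the optimum, if still pending, are also served together by the algorithm. This fails for overlapping tests, and Lemma 4.2 does not need it.

Bansal, Krishnaswamy and Nagarajan [11] gave a broadcast algorithm that is constant-competitive at speed $1+\varepsilon$. They also considered disjunctive requests, which correspond to overlapping tests. By a reduction from set cover, they showed that a logarithmic speedup is then needed to avoid polynomial approximation ratios. Theorem 4.1 supplies a matching online algorithm. Theorem 5.1 sharpens their approach to obtain the leading constant and the exponent.

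Logarithmic bounds are also known in two neighboring models. Set cover with delay charges for each probe and does not limit the rate; Azar, Chiplunkar, Kutten and Touitou [12] gave an $O(\log n\log m)$-competitive algorithm for it. Im, Kulkarni and Munagala [13] studied fractional scheduling under polyhedral constraints, with speedup logarithmic in the number of jobs.

## Conclusion

With fixed priorities, the worst-case ratio of KT is 3, compared with 2 for the best memoryless schedule. With changing priorities, KT has a constant ratio at rate $(1+\varepsilon)\ln m$ for large $m$. At rate $c\ln m$ with $c<1$ its ratio is polynomial in $m$. Unless P = NP, no deterministic polynomial-time scheduler has a smaller exponent there, even offline. We have not determined the exact ratio of KT for singleton tests with fixed priorities.

## Appendix A. Deferred proofs

### A.1 Proof of Lemma 3.2

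Constants in $O(\cdot)$ depend only on $\eta$. Fix $k\le L<K$. Write $\gamma=\gamma_L$, and recall that $\gamma L<\eta$. Put $j=L+1-t$.

In $X_t$, the element $\omega$ has age $\omega_L+t$ if $\omega_{L+1}\le j$, and age $\omega_{L+1}-j$ otherwise. All ages are at most $2L$.

**Values at levels $L$ and $L+1$.** For every $t$,

$$v(L+1,i)=\frac1L\Big(\rho(i+t)^2+\gamma\sum_{y=1}^L(y+t)^2\Big)\qquad\text{for }i\le\min\{j,L\}.\tag{6}$$

This increases with $i$. For $i>j$ we have $v(L+1,i)=(i-j)^2/(L+1)<L$.

For $t=0$, we have $v(L,i)=i^2/L$ and $v(L+1,L+1)=L-c_L$. For $t\ge1$,

$$v(L,i)=\frac1L\Big(\rho y_i^2+\gamma j(i+t)^2+\gamma\Psi(t-1)+\frac{t^2}{L+1}\Big),\tag{7}$$

where $y_i=i+t$ for $i\le j$, and $y_i=i-j$ for $i>j$.

The maximum of (7) is at $i=j$. Indeed, (7) increases for $i\le j$. For $i=j+z$ with $1\le z\le L-j$,

$$\begin{aligned}L\big(v(L,j)-v(L,i)\big)&=\rho(L+1-z)(L+1+z)-\gamma jz(2L+2+z)\\&>(\rho-2\eta)\,j\,(L+1+z)>0 .\end{aligned}$$

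**Choice of $b_L$.** In $X_0$, let

$$d_0=v(L,L)-v(L+1,L)=\eta L-\gamma\Psi(L)/L.$$

For large $k$ we have $1<d_0<\eta L$. In $X_t$ with $t\ge1$, let $d_t=v(L,j)-v(L+1,j)$. From (6), (7) and $\eta=\gamma L+1/(L+1)$,

$$L(d_0-d_t)=\frac{L^2-t^2}{L+1}+\gamma\Big[L^3-j(L+1)^2+tL(L+1)+Lt^2-\Psi(t-1)\Big].$$

For $t=1$, the right side is $(L-1)(1-\gamma L)>0$. For $t\ge2$, use $j\le L$ and $\Psi(t-1)\le Lt^2$. The bracket is then at least

$$L^3-L(L+1)^2+2L(L+1)=L>0.$$

So $d_t<d_0$ for all $1\le t\le L$. Choose a rational $b_L$ with

$$\max\{d_0-1,d_1,\dots,d_L\}<b_L<d_0 .$$

Then $0<b_L<\eta L$. Let $v^*$ be the score of $(L+1,j)$ in $X_t$.

For $t=0$, we have $v^*=L=v(L,L)$. The other tests of level $L$ have smaller scores. The other tests of level $L+1$ have scores at most $L-d_0+b_L<L$.

For $t\ge1$, equation (6) gives

$$v^*\ge(L-d_0)+2\rho+b_L>L.$$

Also $v^*>v(L,j)$, because $b_L>d_t$. This proves parts 1 and 2 among the tests of levels $L$ and $L+1$. It remains to show that every test of another level has score below $v^*$.

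**The total value.** Let $W$ be the priority-weighted sum of squared ages over the whole core. Then $W=\sum_iv(L,i)=\sum_iv(L+1,i)$.

The ages $y_1,\dots,y_L$ in (7) are distinct members of $[L+1]$, and together they carry priority $\rho$. The remaining priority $\eta$ has age at most $2L$. Hence

$$W\le(\tfrac13+4\eta)L^2+O(L).$$

This also holds for $t=0$, where $W=\Psi(L)/L$. Since $L\le3(1-12\eta)k$, for large $k$ we obtain

$$\frac Wk\le(1-144\eta^2)L+O(1),\qquad\frac WL+b_L<L .\tag{8}$$

**Levels $M<L$.** Put $d=L-M$, and use the original labels in this paragraph. Given $\omega_L$, the age of $\omega$ is independent of $\omega_M$. By (3) and Bayes' rule,

$$v(M,i)=\frac WM+\frac LM\,\rho^d\Big(v(L,i)-\frac1M\sum_{i'\le M}v(L,i')\Big).$$

Every $v(L,i')$ lies between 0 and $\min\{v^*,4L\}$. So the subtracted average is at least $W/L-4d$. Using $L/M=1+d/M\le3$, we get

$$v(M,i)\le\rho^dv^*+(1-\rho^d)\frac Wk+24\,d\rho^d .$$

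Now $1-\rho^d\ge\eta$, $d\rho^d\le1/\eta$ and $v^*\ge L$. By (8), for large $k$,

$$v(M,i)\le v^*-144\eta^3L+O(1)<v^* .$$

These tests have no bonus. The same calculation applies in a $K$-state, with $L=K$, $v^*=K$ and $W=\Psi(K)/K$. This proves part 3.

**Levels $M>L+1$.** Put $d=M-L-1$. Given $\omega_{L+1}$, the age of $\omega$ is independent of $\omega_M$. If $i>L+1$, equation (3) gives $v(M,i)=W/M<L$, and there is no bonus. If $i\le L+1$, it gives

$$v(M,i)=\frac WM+\rho^d\Big(v(L+1,i)-\frac W{L+1}\Big)\le\rho^dv(L+1,i)+(1-\rho^d)\frac WL .$$

The tests $(M,i)$ and $(L+1,i)$ have the same bonus. If this bonus is 0 or $b_L$, then by (8) the score of $(M,i)$ is at most

$$\rho^dv^*+(1-\rho^d)(W/L+b_L)<v^*.$$

The only other case is $t=0$ and $i=L+1$. There $v(L+1,L+1)=W/(L+1)$, so $v(M,L+1)=W/M$ is strictly smaller. Its score is again below $v^*$. ∎

### A.2 Proof of Lemma 5.3

We use two published results.

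**Label cover** ([16, 17]; see also [15]). An instance consists of a biregular bipartite graph $(A,B,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_f:\Sigma\to\Gamma$ for each edge $f$. A labeling satisfies $f=(a,b)$ if $\pi_f$ sends the label of $a$ to the label of $b$. There is a polynomial-time reduction from 3SAT to instances of size $N$, alphabets included, with two properties. For a satisfiable formula, some labeling satisfies every edge. For an unsatisfiable formula, no labeling satisfies more than a fraction $(\ln N)^{-3}$ of the edges.

**Almost independent bits** [18]. In time polynomial in $\nu$, $2^h$ and $1/\beta$, one can construct a multiset of $\nu$-bit strings on which any $h$ coordinates are within statistical distance $\beta$ of uniform.

**Construction.** Let $\Delta$ be a constant power of 2 with $(1-1/\Delta)^\Delta\ge e^{-(1+\varepsilon)}$. Put $d=\lfloor(1+\varepsilon)\Delta\lambda\rfloor=O(\log N)$. By the second result, we can construct in polynomial time a multiset $\Phi$ of functions $\Gamma\to[\Delta]$ with the following property. The values at any set of at most $d$ points are within statistical distance $\frac12(1-1/\Delta)^d$ of uniform.

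An element is a tuple $(b,f_1,\dots,f_\Delta,\varphi)$, where $b\in B$, each $f_i=(a_i,b)$ is an edge at $b$, and $\varphi\in\Phi$. All elements have equal weight. For each $a\in A$ and $\alpha\in\Sigma$ there is a test $S_{a,\alpha}$. It contains the element if, for some $i$,

$$a_i=a\quad\text{and}\quad\varphi(\pi_{f_i}(\alpha))=i .$$

Put $k=|A|$ and $m_0=|A||\Sigma|$.

**Satisfiable formulas.** Take a labeling that satisfies every edge, and the $k$ tests given by its labels on $A$. If $b$ has label $\xi$, the element above is covered through the position $i=\varphi(\xi)$.

**Unsatisfiable formulas.** Take at most $\lambda k$ tests. Let $\mathcal L(a)$ be the set of labels $\alpha$ for which $S_{a,\alpha}$ was taken. Choose $(b,f_1,\dots,f_\Delta)$ uniformly. By biregularity, each $a_i$ is uniform on $A$.

Call the choice *light* if $\sum_i|\mathcal L(a_i)|\le d$. This sum has mean at most $\Delta\lambda$. By Markov's inequality, the choice is light with probability at least $\varepsilon/(1+\varepsilon)$.

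Say that positions $i\ne i'$ *collide* if the sets $\pi_{f_i}(\mathcal L(a_i))$ and $\pi_{f_{i'}}(\mathcal L(a_{i'}))$ intersect. Fix $i\ne i'$, and let $P$ be the probability that the choice is light and these positions collide.

To bound $P$, label each $a$ by a random member of $\mathcal L(a)$. Independently, label each $b$ by choosing a random edge $(a',b)$ and projecting a random member of $\mathcal L(a')$. Use an arbitrary label when a list is empty. A random edge, together with the edge chosen by its endpoint in $B$, is distributed as $(f_i,f_{i'})$. So the expected fraction of satisfied edges is at least $P/d^2$. Hence $P\le d^2(\ln N)^{-3}=o(1)$.

There are constantly many pairs of positions. For large $N$, the choice is therefore light and has no collision with probability at least $\varepsilon/2$.

For such a choice, the element is uncovered exactly when $\varphi$ avoids one prescribed value at each of at most $d$ distinct points. This happens with probability at least

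$$\tfrac12(1-1/\Delta)^d\ \ge\ \tfrac12\,e^{-(1+\varepsilon)^2\lambda}.$$

The uncovered weight is thus at least $\frac\varepsilon4e^{-(1+\varepsilon)^2\lambda}$. ∎
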